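# Unbounded Padding and One Irrational Rotation Make Time-Invariant State Space Models Turing-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satisfiability for State Space Models (SSM) is known to be undecidable because an SSM can check a computation that is written out in its input. We show that no such certificate is needed. For every recursively enumerable language $L$ we construct a time-invariant SSM, with ReLU networks between its layers, that reads a prompt $u$ followed by copies of one padding token. It outputs $1$ from some point on if $u\in L$, and $0$ forever otherwise. The model has constant depth, never reads its own output and works over exact or logarithmic precision. Apart from scalars in $[0,1]$, its gates use one rotation angle, an irrational multiple of $\pi$. Hence satisfiability of time-invariant SSM is undecidable on *every* infinite set of inputs. Over exact arithmetic with algebraic weights we obtain a dichotomy: satisfiability on repeated tokens is decidable if and only if all permitted angles are rational multiples of $\pi$. We also derive a Rice theorem for the behaviour on long inputs. With several angles, two layers suffice for undecidability on repeated tokens, because the Positivity Problem for linear recurrences becomes undecidable after one ReLU and one linear filter.

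## 1 Introduction

A State Space Model (SSM) [9, 16] alternates linear recurrences with position-wise neural networks. In a time-invariant SSM each recurrence has a constant matrix, and no non-linearity occurs inside a loop. This separates these models from classical recurrent networks and suggests that they should be easier to verify.

Alsmann and Lange [2] examined this prospect through the satisfiability problem, which asks whether a model accepts some word. They proved it undecidable, and recovered decidability by bounding either the context length or the bit-width. In their reduction the input lists the steps of a Minsky machine, and the SSM only checks the list.

This leaves open whether the difficulty lies in the model or in the search through its inputs. A verification task usually comes with a precondition, and the admitted inputs may be far too simple to describe computations. For instance, one may ask whether a model that rejects a given prompt still rejects it after any number of padding tokens. There is only one input of each length here, and nothing is left to guess.

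In this paper, we show that this question is already undecidable, even for one fixed model. While reading padding, a time-invariant SSM can search for a solution of a Diophantine equation that depends on the prompt. In this way it can recognise any recursively enumerable language. It follows that bounded context length is the *only* restriction of the inputs that makes satisfiability of time-invariant SSM decidable over exact arithmetic.

We also identify the feature that is responsible. The search is driven by a gate eigenvalue whose argument is an irrational multiple of $\pi$, and any one such argument suffices. Without one, the behaviour on repeated tokens is decidable at every depth. Complex eigenvalues are a standard ingredient of SSM architectures [9, 12, 16].

**Related Work.** Recurrent networks with a non-linearity in the loop are Turing-complete [19], even at width four [5], and they satisfy a Rice theorem [6]. These simulations feed a configuration back into the network, which a time-invariant SSM cannot do. Indeed, such SSM lie in $\mathrm{TC}^0$ over logarithmic precision [14]. Our results are consistent with this bound, since we place no limit on the amount of padding.

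Alsmann, Noori and Lange [3] use gates of finite order to compute modular predicates. They also show that fixed-precision SSM with non-negative diagonal gates become constant on a repeated token. Padding has been studied as a resource for transformers [8, 15]. For a class of rotary transformers with algebraic frequencies, the preprint [22] proves emptiness decidable by means of almost periodicity.

On a constant input, one SSM layer produces linear recurrence sequences. Recent preprints announce decidability of the Skolem Problem [20, 21] and of the Positivity Problem for simple recurrences [21]. We do not use these results. To our knowledge, Positivity is open in general. The closest undecidability result we know is that of Karimov, Kelmendi, Ouaknine and Worrell [11] on multiple reachability. They use hitting times as Diophantine unknowns, as we do, but their starting point is chosen from an algebraic set, whereas we have a single trajectory.

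We borrow three further ideas. The sequence $t(1-\cos t\theta)$ comes from the hardness proof of Ouaknine and Worrell [17] for Positivity. Storing discrete data in base four is standard [19]. Searching through many unknowns with one oscillating variable goes back to Richardson [18], and Adamczewski and Konieczny [1] do so for generalised polynomials. Those two constructions rely on multiplication and on nested sine or floor functions, none of which is an operation of our model.

## 2 Preliminaries

**Notation.** We write $\mathbb N=\{0,1,\dots\}$ and $\mathbb N_+=\mathbb N\setminus\{0\}$. The bracket $[\varphi]$ is $1$ if $\varphi$ holds and $0$ otherwise, and $0^0=1$. The sequence $\delta_m$ is $1$ at index $m$ and $0$ elsewhere. Let $\mathrm{relu}(x)=\max(0,x)$, so that $\min(x,y)=x-\mathrm{relu}(x-y)$. An FNN is a feedforward neural network with activation $\mathrm{relu}$. Alphabets are finite and non-empty.

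**State Space Models.** We use the time-invariant model of [2]. A *layer* consists of an initial state $h_0\in\mathbb R^d$, a *gate* $A\in\mathbb R^{d\times d}$, an affine map $\mathit{inc}$ and an FNN $\phi$. It transforms $x_1\cdots x_n$ into $z_1\cdots z_n$ by
$$h_t=Ah_{t-1}+\mathit{inc}(x_t),\qquad z_t=\phi(h_t,x_t).$$
An SSM $\mathcal S$ embeds the letters of a word $w\in\Sigma^+$ into $\mathbb R^d$ and applies finitely many layers in turn. An output FNN maps the last vector to a number $\mathcal S(w)$, and $w$ is *accepted* if $\mathcal S(w)=1$. All weights are real algebraic numbers, and arithmetic is exact unless stated otherwise. We denote this class by $\mathfrak S_{\rm ti}$.

**Phases.** The *phase* of a non-zero eigenvalue $\mu$ is $\mu/|\mu|$. A *phase set* is a set $\Gamma$ of algebraic numbers of modulus one that contains $1$ and is closed under complex conjugation. The class $\mathfrak S_{\rm ti}[\Gamma]$ consists of the SSM in which all non-zero gate eigenvalues have their phase in $\Gamma$.

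We call $\Gamma$ *periodic* if all its elements are roots of unity. This is a strong condition. The only roots of unity in $\mathbb Q(i)$ are $\pm1,\pm i$, so for rational $a,b$ with $ab\ne0$ and $|a|\ne|b|$ the phase of $a+bi$ is not a root of unity.

**Restricted Inputs.** For a fixed set $K\subseteq\Sigma^+$ and a class $\mathfrak S$, the problem $\mathrm{ssmSAT}_K[\mathfrak S]$ asks whether a given $\mathcal S\in\mathfrak S$ accepts a word of $K$. For an SSM over $\Sigma\cup\{\#\}$ with $\#\notin\Sigma$, the *padded language* is
$$\mathrm{Pad}(\mathcal S)=\{u\in\Sigma^*\mid \mathcal S\text{ accepts }u\#^n\text{ for some }n\ge1\}.$$

**Cascades.** We describe our constructions by their scalar signals. Fix an algebraic number $\gamma$ with $|\gamma|=1$. A *cascade* is a finite list of real sequences, called *signals*, that depend on an input $w_1w_2\cdots$. Each signal is one of the following:

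1. the constant $1$ or a letter indicator $[w_t=a]$;
2. a rational linear combination of earlier signals, or $\mathrm{relu}$ of an earlier signal;
3. a *real filter* $h_t=gh_{t-1}+x_t$, where $x$ is earlier, and $g\in[0,1]$ and $h_0$ are rational;
4. the real or imaginary part of a *rotation filter* $h_t=\gamma h_{t-1}+x_t+ix'_t$, where $x,x'$ are earlier and $h_0$ is rational.

We write $F_gx$ for the real filter with $h_0=0$, so $(F_gx)_t=\sum_{s\le t}g^{t-s}x_s$. The *depth* of a signal is the nesting depth of filters in its definition.

**Lemma 1.** *Every non-negative signal of depth $\ell$ is the output of an effectively constructible time-invariant SSM with $\ell+1$ layers. Its gates are block diagonal, with one block $g$ for each real filter, one $2\times2$ rotation for each rotation filter, and zeros otherwise.*

*Proof.* We pass a signal $x$ between layers as the pair $(\mathrm{relu}(x),\mathrm{relu}(-x))$. Layer $0$ has gate zero and computes the signals of depth $0$ from a one-hot embedding. Layer $j\ge1$ receives all signals of depth less than $j$. Its state holds the filters of depth $j$, whose increments are linear in the received values. Its FNN outputs all signals of depth at most $j$. Unused coordinates are set to zero. ∎

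**Diophantine Equations.** We use the Davis–Putnam–Robinson–Matiyasevich theorem together with the existence of a universal equation.

**Theorem 2** ([10, 13])**.** *There are constants $k,D\ge1$ with the following property. From a Turing machine recognising a set $\mathcal R\subseteq\mathbb N$ one can compute $P\in\mathbb Z[x_1,\dots,x_k]$ of degree at most $D$ such that $N\in\mathcal R$ iff $P(N+1,x_2,\dots,x_k)=0$ for some $x_2,\dots,x_k\in\mathbb N_+$.*

## 3 Overview

**Table 1.** Results for $\mathfrak S_{\rm ti}[\Gamma]$ over exact arithmetic.

| | $\Gamma$ periodic | $\Gamma$ not periodic |
|---|---|---|
| satisfiability, unrestricted inputs | undecidable [2] | undecidable [2] |
| satisfiability on $uv^*v'$, $v$ non-empty | decidable (Thm. 14) | undecidable (Cor. 9) |
| sets $K$ on which satisfiability is decidable | include infinite sets (Thm. 14) | exactly the finite sets (Cor. 9) |
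| padded languages | all decidable (Cor. 15) | exactly the recursively enumerable ones (Cor. 15) |

Our main result is Theorem 7 in Section 4. Its construction has four parts.

- The first stores a number that encodes the prompt (Lemma 3).
- The second uses the rotation to produce isolated impulses whose heights come arbitrarily close to every number in $(0,1)$ (Lemma 4).
- The third turns an impulse of suitable height into $k$ later pulses. The distances between these pulses form a candidate solution (Lemma 5).
- The fourth evaluates a polynomial at these distances (Lemma 6).

We have no control over most impulses. They may overlap or have heights that encode nothing. We therefore build the fourth part with one-sided error, so that no sequence of pulses, however malformed, can make it report a solution that does not exist. The analysis of the rotation is then needed only to show that a true solution is eventually tried.

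The construction tolerates rounding (Theorem 8) and yields the statements about arbitrary input sets (Corollaries 9 and 10). A separate construction reduces the depth needed for undecidability to two (Theorem 12). Section 5 treats periodic phase sets.

## 4 Undecidability

### 4.1 Padded Inputs

Throughout this subsection, $\gamma$ is not a root of unity and the input is $u\#\#\cdots$ with $u\in\Sigma^*$.

Let $q=|\Sigma|+1$. We give the letters of $\Sigma$ the digits $1,\dots,q-1$ and give $\#$ the digit $0$. Let $d_t$ be the digit at position $t$, and put
$$N=N(u)=\sum_{s\le|u|}d_sq^{s-1}.$$
The map $u\mapsto N(u)$ is injective. We first store $1$, $N$ and $N^2$ up to a common factor.

**Lemma 3.** *There is a cascade, independent of $u$ and without rotation filters, with signals $\nu^{(0)},\nu^{(1)},\nu^{(2)}$ such that*
$$\nu^{(j)}_t=\kappa_tN^j\in[0,1].$$
*Here $\kappa_t\ge0$ does not depend on $j$ and converges to some $\kappa>0$.*

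*Proof.* Let $N_t=\sum_{s\le t}d_sq^{s-1}<q^t$. The sequences $f_t=q^{-t}$, $g_t=q^{-t}N_t$ and $X^{(j)}_t=q^{-2t}N_t^j$ take values in $[0,1]$. They satisfy
$$f_t=\frac{f_{t-1}}q,\qquad g_t=\frac{g_{t-1}+d_t}q,\qquad X^{(0)}_t=\frac{X^{(0)}_{t-1}}{q^2},$$
$$X^{(1)}_t=\frac{X^{(1)}_{t-1}}{q^2}+\frac{d_tf_t}q,\qquad X^{(2)}_t=\frac{X^{(2)}_{t-1}+2qd_tg_t-d_t^2}{q^2}.$$
Both $d_t$ and $d_t^2$ are linear combinations of letter indicators. For $y\in[0,1]$, the product $d_ty$ is a linear combination of the terms $\min(y,[w_t=a])$. So all five sequences are signals.

Define $\nu^{(j)}=F_1\min(X^{(j)},[w=\#])$. Then $\nu^{(j)}_t=\kappa_tN^j$ with $\kappa_t=\sum_{|u|<s\le t}q^{-2s}$. This increases to $\kappa=q^{-2|u|}/(q^2-1)$, and $\kappa N^j\le1$ because $N<q^{|u|}$. ∎

The next lemma is the only place where the rotation is used.

**Lemma 4.** *There is a cascade with two rotation filters and signals $p,\hat p$ with values in $[0,1]$ such that the following holds. For every $\xi\in(0,1)$ there is a sequence of times $t\to\infty$ along which, for every fixed $n\in\mathbb Z$,*
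$$p_{t+n}\to\xi\,[n=0],\qquad \hat p_{t+n}\to[n=0].$$

*Proof.* A rotation filter with $h_0=1$ and zero input produces $\gamma^t$. A second one with $h_0=0$ and input $\gamma^t$ produces $t\gamma^t$. Since $F_11$ is the sequence $t$, we obtain the signal
$$\alpha_t=2t-2\,\mathrm{Re}(t\gamma^t)=t\,|\gamma^t-1|^2.$$
Put $p=\mathrm{relu}(1-\alpha)$ and $\hat p=\min(1,\mathrm{relu}(2-\alpha))$.

Write $\gamma=e^{i\theta}$, and let $\varepsilon_\ell$ be the distance from $\ell\theta$ to $2\pi\mathbb Z$. As $\theta/2\pi$ is irrational, Dirichlet's approximation theorem gives infinitely many $\ell\in\mathbb N_+$ with $0<\varepsilon_\ell<2\pi/\ell$. Along these, $\ell\varepsilon_\ell^2\to0$. Set
$$j=\left\lceil\left(\frac{1-\xi}{\ell\varepsilon_\ell^2}\right)^{1/3}\right\rceil,\qquad t=j\ell.$$
Then $j\to\infty$, and therefore $t(j\varepsilon_\ell)^2=j^3\ell\varepsilon_\ell^2\to1-\xi$. In particular $j\varepsilon_\ell\to0$.

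Since $|\gamma^t-1|=2|\sin(j\varepsilon_\ell/2)|$, we get $\alpha_t\to1-\xi$ and $\gamma^t\to1$. For $n\ne0$ we have $\gamma^{t+n}\to\gamma^n\ne1$, so $\alpha_{t+n}\to\infty$. The stated limits follow. ∎

Put $\sigma^{(0)}=2\hat p-1$. We call $p,\hat p,\sigma^{(0)},\nu^{(0)},\nu^{(1)},\nu^{(2)}$ the *source signals*. The signals in the next two lemmas are built from them using only linear combinations, $\mathrm{relu}$ and filters $F_g$ with $g<1$.

These operations are defined on all bounded sequences indexed by $\mathbb Z$, and they commute with shifts. They reproduce the actual signals when the sources are extended by zero to $t\le0$. We may therefore also apply them to the limit sequences of Lemma 4.

Define $r=F_{1/8}\,\hat p$ and, for $i=1,\dots,k$ in turn,
$$R^{(i)}=F_{1/2}\Big(p-\sum_{1\le j<i}\tau^{(j)}\Big),$$
$$\sigma^{(i)}=3\min\big(2R^{(i)}-r,\;2r-R^{(i)}\big),\qquad \tau^{(i)}=\min\big(r,\mathrm{relu}(\sigma^{(i)})\big).$$
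The signal $\sigma^{(i)}$ is meant to become positive at the position of the $i$-th non-zero base-four digit of the impulse height.

**Lemma 5.** *Let $0<m_1<\dots<m_k$ be integers and $\xi=\sum_j4^{-m_j}$. If $p=\xi\delta_0$ and $\hat p=\delta_0$, then for $1\le i\le k$ and $n\ge0$,*
$$\sigma^{(i)}_n\ge8^{-n}\ \text{ if }n=m_i,\qquad \sigma^{(i)}_n\le-8^{-n}\ \text{ if }n\ne m_i.$$

*Proof.* All the sequences just defined vanish at negative indices, and $r_n=8^{-n}$ for $n\ge0$. We use induction on $i$. For $j<i$ the hypothesis gives $\tau^{(j)}=8^{-m_j}\delta_{m_j}$. Hence, for $n\geq 0$,
$$R^{(i)}_n=2^{-n}\Big(\xi-\sum_{j<i,\ m_j\le n}4^{-m_j}\Big).$$
Let $l$ be the least index with $l=i$ or $m_l>n$. Then
$$\rho:=R^{(i)}_n/r_n=\sum_{j\ge l}4^{\,n-m_j},\qquad \sigma^{(i)}_n/r_n=3\min(2\rho-1,\,2-\rho).$$

- If $n<m_i$, then $m_l>n$. So $\rho\le1/3$ and $\sigma^{(i)}_n\le-r_n$.
- If $n=m_i$, then $l=i$. So $1\le\rho\le4/3$ and $\sigma^{(i)}_n\ge2r_n$.
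- If $n>m_i$, then $l=i$. So $\rho\ge4$ and $\sigma^{(i)}_n\le-6r_n$. ∎

To evaluate a polynomial at the distances between pulses, we would like to multiply signals by $[\sigma^{(i)}>0]$. This operation is discontinuous, so no FNN computes it. We approximate it from below in the positive monomials and from above in the negative ones.

**Lemma 6.** *Let $Q\in\mathbb Z[y,x_1,\dots,x_k]$ have degree at most $2$ in $y$ and at most $E$ in each $x_i$. Put $\lambda=2^{-E-3}$. One can construct a signal $Z$, of depth bounded in terms of $k$ and $E$, such that for every prompt $u$:*

1. *If $Q(N,x)\le0$ for all $x\in\mathbb N_+^k$, then $Z_t\le0$ for all $t$.*
2. *For every $x\in\mathbb N_+^k$, a subsequence of $Z$ converges to $\kappa\lambda^{x_1+\dots+x_k}Q(N,x)$.*

*Proof.* For $0\le e\le E$ define
$$(C_ez)_t=\sum_{s<t}(t-s)^e\lambda^{t-s}z_s.$$
The $(j+1)$-fold iterate of $F_\lambda$ is convolution with $\binom{n+j}j\lambda^n$. These binomial coefficients, for $j\le E$, span the polynomials in $n$ of degree at most $E$. So $C_e$ is a rational linear combination of iterates of $F_\lambda$. For $e=0$ we also subtract the identity to remove the term $s=t$.

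For $y\ge0$ and $\sigma\in\mathbb R$ let
$$G^-(y,\sigma)=\min(y,\mathrm{relu}(\sigma)),\quad G^\circ(y,\sigma)=y\,[\sigma>0],\quad G^+(y,\sigma)=\mathrm{relu}(y-\mathrm{relu}(-\sigma)).$$
All three are non-decreasing in $y$. Checking the cases $\sigma>0$ and $\sigma\le0$ gives
$$0\le G^-\le G^\circ\le G^+,\qquad\text{and}\qquad G^-=G^\circ=G^+\ \text{ if }y\le|\sigma|.\tag{1}$$

Write $Q=\sum_ec_e\,y^{e_0}x_1^{e_1}\cdots x_k^{e_k}$. For each exponent vector $e$ and each $*\in\{-,\circ,+\}$ define
$$Y^{*,0}_e=G^*\big(\nu^{(e_0)},\sigma^{(0)}\big),\qquad Y^{*,i}_e=G^*\big(C_{e_i}Y^{*,i-1}_e,\ \sigma^{(i)}\big)\quad(1\le i\le k).$$
The sequences with $*=\pm$ are signals. Those with $*=\circ$ serve only in the analysis. Put
$$Z=\sum_{c_e>0}c_eY^{-,k}_e+\sum_{c_e<0}c_eY^{+,k}_e.$$

*Claim 1.* The operators $C_{e_i}$ have non-negative kernels. By (1) and induction, $0\le Y^{-,i}_e\le Y^{\circ,i}_e\le Y^{+,i}_e$. Thus $Z\le\sum_ec_eY^{\circ,k}_e$. Unfolding the right-hand side and using Lemma 3, we obtain
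$$Z_t\le\sum\kappa_{s_0}\,\lambda^{t-s_0}\,Q(N,\,s_1-s_0,\,\dots,\,s_k-s_{k-1}).$$
The sum ranges over all $1\le s_0<\dots<s_k=t$ such that $\sigma^{(i)}_{s_i}>0$ for every $i$. Under the assumption of Claim 1 no term is positive.

*Claim 2.* Let $m_0=0$, $m_i=x_1+\dots+x_i$ and $\xi=\sum_{i=1}^k4^{-m_i}$. We first evaluate the construction on the ideal sources
$$p=\xi\delta_0,\qquad\hat p=\delta_0,\qquad\sigma^{(0)}=2\delta_0-1,\qquad\nu^{(j)}\equiv\kappa N^j.\tag{2}$$
We show that for all three values of $*$,
$$Y^{*,i}_e=\kappa N^{e_0}x_1^{e_1}\cdots x_i^{e_i}\,\lambda^{m_i}\,\delta_{m_i}.\tag{3}$$
For $i=0$ this follows from (1), as $\kappa N^{e_0}\le1=|\sigma^{(0)}_n|$ for all $n$.

Assume (3) for $i-1$. Then $C_{e_i}Y^{*,i-1}_e$ vanishes at $n\le m_{i-1}$. At $n>m_{i-1}$ its value is
$$\kappa N^{e_0}x_1^{e_1}\cdots x_{i-1}^{e_{i-1}}(n-m_{i-1})^{e_i}\lambda^n\le(2^E\lambda)^n=8^{-n},$$
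where we used $z\le2^z$. By Lemma 5 this is at most $|\sigma^{(i)}_n|$, so the three functions in (1) agree. They keep the value at $n=m_i$ and erase all others. This proves (3). On the sources (2), the value of $Z$ at index $m_k$ is therefore $\kappa\lambda^{m_k}Q(N,x)$.

Now shift the actual source signals by the times that Lemma 4 provides for $\xi$. By Lemmas 3 and 4, the shifted sources are uniformly bounded and converge pointwise to (2). Linear combinations and $\mathrm{relu}$ preserve uniformly bounded pointwise convergence. So does $F_g$ for $g<1$, by dominated convergence. Hence $Z_{t+m_k}\to\kappa\lambda^{m_k}Q(N,x)$ along these times. ∎

It remains to accumulate the positive values of $Z$.

**Theorem 7.** *Let $\gamma$ be an algebraic number of modulus one that is not a root of unity. From a Turing machine recognising $L\subseteq\Sigma^*$ one can compute a time-invariant SSM $\mathcal S$ such that for all $u\in\Sigma^*$:*

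- *if $u\notin L$, then $\mathcal S(u\#^n)=0$ for all $n\ge1$;*
- *if $u\in L$, then $\mathcal S(u\#^n)=1$ for all sufficiently large $n$.*

*The number of layers is bounded by an absolute constant, and all gates are block diagonal. Two blocks in the whole model are the rotation by $\gamma$, and all other blocks are scalars in $[0,1]$. All weights outside these two blocks are rational.*

*Proof.* Let $P$ be the polynomial that Theorem 2 gives for $\{N(u)\mid u\in L\}$, and let
$$Q(y,x)=1-2P(x)^2-2(x_1-1-y)^2.$$
If $u\notin L$, then $Q(N,x)\le-1$ for all $x\in\mathbb N_+^k$. If $u\in L$, then $Q(N,x)=1$ for some such $x$.

Take $Z$ from Lemma 6 with $E=2D$, and put $\Lambda=F_1\,\mathrm{relu}(Z)$. If $u\notin L$, then $\Lambda$ is identically zero. If $u\in L$, then $Z$ exceeds a positive constant infinitely often, so $\Lambda_t\to\infty$. The signal
$$\mathrm{relu}\big(1-\mathrm{relu}(1-\mathrm{relu}(\Lambda-1))\big)\tag{4}$$
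is $0$ when $\Lambda\le1$ and $1$ when $\Lambda\ge2$. Lemma 1 turns it into an SSM. Its depth is bounded in terms of the constants $k$ and $D$. ∎

For $\gamma=(3+4i)/5$ all weights are rational. Choosing an undecidable $L$ gives one fixed SSM for which it is undecidable whether a given prompt is accepted after some amount of padding.

Although the proof uses limits, the model does not depend on exact arithmetic. In *fixed-point arithmetic of precision $b$*, numbers have $b$ bits on each side of the binary point. Weights and intermediate results that are not representable are rounded to an adjacent representable number, in either direction.

**Theorem 8.** *For the SSM of Theorem 7 one can compute a constant $c$ such that both conclusions remain true when every word $w$ is evaluated in fixed-point arithmetic of precision $b\ge c\log_2(|w|+1)$.*

*Proof.* Let $n=|w|$ and $\varepsilon=2^{-b}\le1/n$, and ignore overflow for the moment. We claim that, up to position $n$, every signal is bounded by a polynomial in $n$ and is computed with error at most $\varepsilon$ times a polynomial in $n$. These polynomials are computable from the model and do not depend on $w$.

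We use induction along the cascade. Linear combinations and $\mathrm{relu}$ clearly preserve the claim. The block of a filter has norm at most $1$, so $|h_t|\le|h_0|+\sum_{s\le t}|x_s|$. Rounding changes the block by at most $2\varepsilon$ in norm. Hence
$$\mathrm{err}(h_t)\le(1+2\varepsilon)\,\mathrm{err}(h_{t-1})+2\varepsilon|h_{t-1}|+\mathrm{err}(x_t)+O(\varepsilon).$$
As $(1+2\varepsilon)^n\le e^2$, the claim follows for $h$.

For large enough $c$ there is thus no overflow, and $\Lambda$ is computed with error at most $1/2$. Expression (4) involves no rounding. It returns $0$ if the exact value of $\Lambda$ is $0$, and $1$ if the exact value is at least $3$. ∎

### 4.2 Arbitrary Sets of Inputs

Given a Turing machine $M$, apply Theorem 7 to the language that contains all words if $M$ halts and no word otherwise. Then embed every input letter as $\#$, so that the prompt is empty. The output of the resulting SSM $\mathcal T_M$ depends only on the length of the input. It is always $0$ if $M$ does not halt, and it is $1$ on all sufficiently long words if $M$ halts.

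**Corollary 9.** *Let $\Gamma$ be a phase set that is not periodic, and let $K\subseteq\Sigma^+$ be arbitrary. Then $\mathrm{ssmSAT}_K[\mathfrak S_{\rm ti}[\Gamma]]$ is decidable iff $K$ is finite. In particular, this holds for $\mathfrak S_{\rm ti}$.*

*Proof.* If $K$ is finite, evaluate the model on each of its words. If $K$ is infinite, it contains arbitrarily long words. Build $\mathcal T_M$ with some $\gamma\in\Gamma$ that is not a root of unity. It accepts a word of $K$ iff $M$ halts. ∎

By Theorem 8, the undecidability also holds over logarithmic precision, with $c$ given as part of the instance.

We can also use $\mathcal T_M$ to switch between two models. Call a property of languages over $\Sigma$ *asymptotic* if it is unaffected by adding or removing finitely many words. An example is agreement with a fixed reference model on all sufficiently long inputs.

**Corollary 10.** *If an asymptotic property holds for the language of some time-invariant SSM and fails for that of another, then it is undecidable whether it holds for the language of a given time-invariant SSM.*

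*Proof.* Let $\mathcal S_0,\mathcal S_1$ be the two models. Run them in parallel with $\mathcal T_M$. With $z=\mathcal T_M(w)$ and $\Delta_i=\min(1,|\mathcal S_i(w)-1|)$, output
$$\mathrm{relu}\big(1-\mathrm{relu}(\Delta_0-z)-\mathrm{relu}(\Delta_1-1+z)\big).$$
This model accepts like $\mathcal S_0$ when $z=0$ and like $\mathcal S_1$ when $z=1$. If $M$ does not halt, its language is that of $\mathcal S_0$. If $M$ halts, its language differs from that of $\mathcal S_1$ in finitely many words. ∎

A model is *stable* if all gate eigenvalues have modulus less than one. The state of a stable model on $u\#\#\cdots$ converges, layer by layer, to a limit that is independent of $u$. So stable models cannot keep the gap between $0$ and $1$ in Theorem 7 unless $L$ is $\emptyset$ or $\Sigma^*$. For exact acceptance, however, stability makes no difference, and Corollaries 9 and 10 carry over.

**Lemma 11.** *Every SSM in $\mathfrak S_{\rm ti}[\Gamma]$ can be effectively converted into a stable one in the same class that accepts the same words over exact arithmetic.*

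*Proof.* Choose a rational $\rho\in(0,1)$ such that $\rho A$ has spectral radius below one for every gate $A$. A new first layer computes $\rho^t$ and the terms $\min(\rho^t,[w_t=a])$. From these we obtain the embedding of $w_t$ multiplied by $\rho^t$.

Pass $\rho^t$ through all layers, replace each gate $A$ by $\rho A$, and replace each bias $\beta$ by $\beta\rho^t$. Since $\mathrm{relu}$ is positively homogeneous, every value at position $t$ is multiplied by $\rho^t$. Finally, output $\mathrm{relu}(1-|\rho^t\mathcal S(w)-\rho^t|)$. ∎

### 4.3 Two Layers

A *rational linear recurrence sequence* (LRS) has the form $U_t=a^\top A^tb$ for $t\in\mathbb N$, with a rational matrix $A$ and rational vectors $a,b$. The Positivity Problem asks whether all terms of an LRS are non-negative. After rescaling $U$ to integer values, a one-layer SSM over $\{\#\}$ can test for a negative term by computing $\min(1,\mathrm{relu}(-U_t))$. Deciding satisfiability for one layer and one letter would therefore decide Positivity.

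A second layer makes the problem undecidable. Unlike Theorem 7, this result uses several independent angles and gates that need not be diagonalisable.

**Theorem 12.** *It is undecidable whether three given rational LRS $U,V,W$ satisfy*
$$W_t+\sum_{s=0}^tV_{t-s}\,\mathrm{relu}(U_s)\ge0\tag{5}$$
*for all $t$. The same holds with "for all sufficiently large $t$". Moreover, over exact arithmetic, satisfiability is undecidable for two-layer time-invariant SSM with rational weights and a one-letter alphabet.*

The proof is given in the Appendix.

## 5 Decidable Cases

We now show that the irrational angle is necessary. The proof carries the classical dominant-root argument through all layers.

An *exponential polynomial* is here a finite sum of terms $c\,n^e\rho^n$ with $e\in\mathbb N$ and real algebraic $c,\rho$, where $\rho>0$. A sequence $x$ of real algebraic numbers is *tame* if there is a period $m$ such that, for each residue $j$, the sequence $n\mapsto x_{mn+j}$ agrees with an exponential polynomial from some index on. We represent $x$ by the period, the exponential polynomials, the index and the finitely many earlier terms.

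**Lemma 13.** *Tame sequences are effectively closed under real algebraic linear combinations, restriction to arithmetic progressions, and $\mathrm{relu}$. Suppose further that $h_t=Ah_{t-1}+x_t$, where $A$ and $h_0$ are real algebraic, the components of $x$ are tame, and the phases of the non-zero eigenvalues of $A$ are roots of unity. Then the components of $h$ are effectively tame.*

*Proof.* Exponential polynomials are closed under substitutions $n\mapsto an+b$ with $a\in\mathbb N_+$ and $b\in\mathbb Z$. This gives closure under restriction to progressions. It also lets us pass to a common period, which gives closure under linear combinations.

In a non-zero exponential polynomial, take the term with the largest $\rho$ and, among those, the largest $e$. The ratio of any other term to this one decreases to zero in absolute value from a computable index on. So the sign is constant and non-zero from a computable index on. On each residue class, $\mathrm{relu}(x)$ is therefore eventually equal to $x$ or to $0$.

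For the last statement, search for a common period $m$ of the components of $x$ such that all eigenvalues of $B=A^m$ are real and non-negative. It exists by the assumption on the phases. Fix a residue $j$ and put $H_n=h_{mn+j}$. Then
$$H_{n+1}-BH_n=\sum_{i=0}^{m-1}A^ix_{m(n+1)+j-i}.$$
Let $T$ be the shift $n\mapsto n+1$. From a computable index on, the right-hand side is annihilated by $\chi(T)$, for a computable polynomial $\chi$ with positive real roots. Multiplying by the adjugate of $TI-B$ shows that $\chi(T)\det(TI-B)$ annihilates each component of $H$ from that index on.

All roots of this polynomial are real and non-negative. A root at zero only raises the starting index. Hence each component of $H$ is eventually an exponential polynomial, whose coefficients we find by solving a linear system. ∎

**Theorem 14.** *Let $\Gamma$ be periodic. Given $\mathcal S\in\mathfrak S_{\rm ti}[\Gamma]$ and words $u,v,v'$ with $v$ non-empty, the set of all $n$ such that $\mathcal S$ accepts $uv^nv'$ is ultimately periodic, and a description of it can be computed.*

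*Proof.* On the input $uvvv\cdots$, the embedding is ultimately periodic and hence tame. By Lemma 13 and induction on the layers, all states and layer outputs are tame. Their values after reading $uv^n$ are then tame as functions of $n$.

Reading $v'$ and applying the output FNN amounts to a fixed composition of affine maps and $\mathrm{relu}$. So $n\mapsto\mathcal S(uv^nv')-1$ is tame. By the sign argument in Lemma 13, on each residue class it is either always zero or never zero from a computable index on. ∎

Together with Section 4, this settles the problem on repeated tokens for every phase set.

**Corollary 15.** *For a phase set $\Gamma$, the following are equivalent over exact arithmetic.*

1. *$\Gamma$ is periodic.*
2. *Satisfiability over a one-letter alphabet is decidable for $\mathfrak S_{\rm ti}[\Gamma]$.*
3. *$\mathrm{Pad}(\mathcal S)$ is decidable for every $\mathcal S\in\mathfrak S_{\rm ti}[\Gamma]$.*

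*If these conditions fail, the padded languages of $\mathfrak S_{\rm ti}[\Gamma]$ are exactly the recursively enumerable languages.*

*Proof.* Theorem 14 shows that the first condition implies the other two. If it fails, Corollary 9 refutes the second, and Theorem 7 realises every recursively enumerable language, which refutes the third. Every padded language is recursively enumerable because SSM with algebraic weights can be evaluated exactly. ∎

## 6 Outlook

Over exact arithmetic, a sound and complete verifier for all time-invariant SSM cannot be obtained by restricting the inputs to any infinite set. The model has to be restricted as well. Allowing only angles that are rational multiples of $\pi$ is one such restriction. It retains the modular predicates of [3] and makes repeated-token questions decidable, although unrestricted satisfiability stays undecidable [2].

Our results concern computability. For an undecidable language, the required padding has no computable bound. The precision must also grow with the input length, since satisfiability is decidable at every fixed bit-width [2]. We make no claim that trained models carry out searches of this kind.

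Several questions remain open. We do not know whether satisfiability on repeated tokens is decidable for input-dependent real diagonal gates, to which Lemma 13 does not apply. We also do not know whether two layers and a single angle suffice together for undecidability. Finally, the one-sided error in Lemma 6 relies on $\mathrm{relu}$, so smooth activations and normalisation layers would require a further argument.

## A Missing Proofs from Section 4

Let $k$ be the constant of Theorem 2 and $m=3k+1$. Choose Gaussian primes $z_1,\dots,z_m$ that divide distinct rational primes congruent to $1$ modulo $4$, and put $\gamma_j=z_j/\overline{z_j}$. These numbers lie in $\mathbb Q(i)$ and have modulus one. By unique factorisation they are multiplicatively independent.

We need the following standard quantitative form of Kronecker's theorem.

**Lemma 16.** *There is $\omega\in\mathbb N_+$ such that for all $\zeta_1,\dots,\zeta_m$ of modulus one there is a sequence of times $t\to\infty$ with $\max_j|\gamma_j^t-\zeta_j|=O(t^{-1/\omega})$.*

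*Proof.* For $h\in\mathbb Z^m$ write $\gamma^h=\prod_j\gamma_j^{h_j}$. Baker's theorem [4, Ch. 3] gives an integer $C$ such that $|\gamma^h-1|\ge(2+\|h\|_\infty)^{-C}$ for all $h\ne0$.

By the Erdős–Turán–Koksma inequality [7, Thm. 1.21], for every $H\in\mathbb N_+$ the points $(\gamma_1^t,\dots,\gamma_m^t)$ with $T\le t<2T$ have discrepancy
$$O\bigg(\frac1H+\sum_{0<\|h\|_\infty\le H}\Big|\frac1T\sum_{t=T}^{2T-1}(\gamma^h)^t\Big|\bigg)=O\Big(\frac1H+\frac{H^{m+C}}T\Big).$$
Here we bounded each geometric sum by $2/|\gamma^h-1|$. With $H=\lceil T^{1/(m+C+1)}\rceil$, the discrepancy is $O(T^{-1/(m+C+1)})$. Every box whose volume exceeds the discrepancy contains one of the points. So we can take $\omega=m(m+C+1)$. ∎

*Proof of Theorem 12.* By Theorem 2 and a shift of the variables, it is undecidable whether a given $P\in\mathbb Z[x_1,\dots,x_k]$ has a zero in $\mathbb N^k$. Following Richardson [18], we compute an integer polynomial $M\ge1$ such that
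$$(P(x)-P(x'))^2\le M(x)\,\|x-x'\|_2^2\qquad\text{whenever }\|x-x'\|_\infty\le1.$$
By the mean value theorem, a sufficiently large computable multiple of $(1+\|x\|_2^2)^{\deg P}$ will do.

Let $c(t)=\mathrm{Re}\,\gamma_m^t$. This is never zero, because $\gamma_m$ is not a root of unity. For $1\le i\le k$ put
$$p_i(s)=\mathrm{relu}\big(1-s|\gamma_i^s-1|^{2\omega}\big),\qquad x_i(t)=\frac{\mathrm{Re}\,\gamma_{k+i}^t}{c(t)},\qquad y_i(t)=\frac{\mathrm{Re}\,\gamma_{2k+i}^t}{c(t)}.$$
For $n\in\mathbb N$ and real $x,y$ let
$$R(n,x,y)=2\eta\beta-\eta^2,\qquad\text{where }\eta=y^24^{-n}\text{ and }\beta=1-4(n-x)^2.$$
Finally, define
$$\Phi_i(t)=\sum_{n=0}^tp_i(t-n)\,R(n,x_i(t),y_i(t)),$$
$$\Psi_t=P(x(t))^2+M(x(t))\sum_{i=1}^k\big(1-\Phi_i(t)\big)-\frac14.$$

*Step 1: if $\Psi_t\le0$ for some $t$, then $P$ has a zero in $\mathbb N^k$.* We have $R\le0$ when $\beta\le0$, and $R\le\beta^2\le\beta$ when $\beta>0$. For fixed $x$, at most one integer $n$ has $\beta>0$. Since $0\le p_i\le1$, it follows that $\Phi_i(t)\le1$.

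Thus $\Psi_t\le0$ forces $\Phi_i(t)\ge3/4$ for every $i$. So there is $n_i\in\mathbb N$ with $|n_i-x_i(t)|<1/2$, and $1-\Phi_i(t)\ge4(n_i-x_i(t))^2$. For $n=(n_1,\dots,n_k)$, the inequality $\Psi_t\le0$ now gives
$$|P(x(t))|\le\tfrac12,\qquad|P(n)-P(x(t))|\le\tfrac14.$$
The integer $P(n)$ is therefore zero.

*Step 2: if $P(n_1,\dots,n_k)=0$ with all $n_i\in\mathbb N$, then $\Psi_t<0$ infinitely often.* Let $\varepsilon=2^{-\max_in_i}$. Apply Lemma 16 with $\zeta_i=\gamma_i^{n_i}$ for $i\le k$, and with the remaining targets chosen so that
$$\mathrm{Re}\,\zeta_{k+i}=\varepsilon n_i,\qquad\mathrm{Re}\,\zeta_{2k+i}=\varepsilon2^{n_i},\qquad\mathrm{Re}\,\zeta_m=\varepsilon.$$
Along the resulting times, $x_i(t)\to n_i$ and $y_i(t)\to2^{n_i}$. Moreover $|\gamma_i^{t-n_i}-1|^{2\omega}=O(t^{-2})$, so $p_i(t-n_i)\to1$. For fixed $n\ne n_i$ we have $\gamma_i^{t-n}\to\gamma_i^{n_i-n}\ne1$, so $p_i(t-n)$ is eventually zero.

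For bounded $x,y$ we have $|R(n,x,y)|=O((n+1)^24^{-n})$. Dominated convergence gives $\Phi_i(t)\to R(n_i,n_i,2^{n_i})=1$, and hence $\Psi_t\to-1/4$.

*Step 3: reduction to one ReLU.* Rational LRS are effectively closed under sums, products and interleaving. Multiply $\Psi_t$ by an even power of $c(t)$ that clears all denominators. This preserves its sign. The result is a rational LRS plus finitely many sums
$$\sum_{s+n=t}p_i(s)\,f(t)\,g(n)$$
with rational LRS $f$ and $g$.

If $f(t)=a^\top A^tb$, then $f(s+n)=\sum_l(a^\top A^s)_l(A^nb)_l$. So we may assume that $f$ is evaluated at $s$ instead of $t$. The identity $4f=(f+1)^2-(f-1)^2$ lets us assume $f\ge0$ as well. Then $p_i(s)f(s)$ is $\mathrm{relu}$ of a rational LRS. The expression thus takes the form
$$w_t+\sum_{j=0}^{J-1}\ \sum_{s+n=t}v^{(j)}_n\,\mathrm{relu}\big(u^{(j)}_s\big)\tag{6}$$
with rational LRS $w$, $u^{(j)}$ and $v^{(j)}$.

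Define $U_{Js+j}=u^{(j)}_s$ and $V_{Jn+J-1-j}=v^{(j)}_n$. At index $Jt+J-1$, the convolution of $V$ with $\mathrm{relu}(U)$ equals the double sum in (6). Compute an integer $B$ such that this convolution has absolute value less than $B^{l+1}$ at every index $l$. Put $W_{Jt+J-1}=w_t$, and $W_l=B^{l+1}$ at all other indices.

By Steps 1 and 2, the left-hand side of (5) is always strictly positive if $P$ has no zero in $\mathbb N^k$. Otherwise it is negative infinitely often. This proves the first two statements.

*Step 4: the SSM.* Prepending a zero to an LRS gives an LRS. So a first layer with zero increment can provide $\mathrm{relu}(U_{t-1})$ and the positive and negative parts of $W_{t-1}$ at position $t$. Write $V_n=a^\top A^nb$. The second layer computes
$$h_t=Ah_{t-1}+b\,\mathrm{relu}(U_{t-1}),\qquad h_0=0.$$
Then $z=W_{t-1}+a^\top h_t$ is the left-hand side of (5) at index $t-1$. The output $\mathrm{relu}(1-\mathrm{relu}(z))$ equals $1$ iff $z\le0$. Hence the model accepts some word iff $P$ has a zero in $\mathbb N^k$. ∎
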